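\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{assm}{Assumption}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}

\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\E}{\mathbb E}
\newcommand{\vv}[1]{\boldsymbol{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hn}[1]{\|#1\|_{\mathcal H}}
\newcommand{\Sig}{\vv{\Sigma}}
\renewcommand{\hat}{\widehat}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}

\title{A short proof of asymptotic normality for the many-sample dimensionality test for large covariance matrices}
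\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mei, Wang and Yao test the dimension of the span of $q$ covariance matrices of size $p\times p$ by averaging principal minors of a sample Gram matrix. Their main theorem states that this average is asymptotically normal, under the null and the alternative, when $p$, $q$ and the sample sizes grow together. We give a short, self-contained proof, which linearizes the statistic in the Gram matrix before any expectation is taken. The original proof tacitly assumes that the asymptotic variance stays away from zero. The new proof needs only a weaker non-degeneracy condition, and we show that the theorem is false if this condition is dropped.
\end{abstract}

\tableofcontents

\section{Introduction}

Comparing the covariance matrices $\Sig_1,\ldots,\Sig_q$ of several $p$-dimensional populations is a classical problem of multivariate analysis. Three hypotheses of increasing generality have been studied for large $p$:
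\begin{itemize}
\item[(I)] equality of the matrices, in \cite{LC} for two groups and in \cite{DD,MWY1} for a growing number of groups;
\item[(II)] proportionality of the matrices, in \cite{MWY1} for a growing number of groups;
\item[(III)] the dimensionality hypothesis, that their linear span has a given dimension $d_0$, in \cite{MWY}.
\end{itemize}
For (III), Mei, Wang and Yao \cite{MWY} estimate the Gram matrix of $\Sig_1,\ldots,\Sig_q$ and average the principal minors of order $d_0+1$. Their main result \cite[Theorem 2.4]{MWY} is a central limit theorem for this average. Their proof, the only one we know of, treats the average as a generalized $U$-statistic and computes its H\'ajek projection. This requires means, conditional means and covariances of random determinants.

The contribution of this paper is a proof that avoids those computations. It rests on three facts.
\begin{itemize}
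\item[(a)] Each entry of the Gram matrix is estimated with an error of order $1/p$. By the Cauchy--Schwarz inequality, the part of the statistic that is nonlinear in these errors is $O(p^{-2})$.
\item[(b)] The statistic is an elementary symmetric function of eigenvalues. Its normalized gradient is therefore explicit, and lies within Frobenius distance $\sqrt{d_0}$ of the $q\times q$ identity matrix.
\item[(c)] As a result, the linear part is essentially a sum of $q$ independent variables. Each has two uncorrelated components, which give the two terms of the asymptotic variance.
\end{itemize}

The statement in \cite{MWY} needs one correction. As printed, it allows the asymptotic variance to tend to zero arbitrarily fast, and it is then false (Example \ref{ex}). The proof in \cite{MWY} tacitly takes this variance to be bounded away from zero. We cover all such sequences, with the same statistic, moment conditions and range $q=o(p^2)$. We also allow the variance to vanish at an explicit rate, which cannot be improved in general (Proposition \ref{prop}).

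The tools are classical. We decompose the entries in the manner of Hoeffding \cite{Hoe}. The resulting variances are those found by Li and Chen \cite{LC} in the two-sample problem. Expansions of perturbed determinants were used for rank tests by Jacod and Podolskij \cite{JP}, and our form of the Cauchy--Schwarz inequality is a case of Finner's inequality \cite{Fin}. Beyond textbook linear algebra and probability, we quote only the inequalities of Burkholder and Newton. No result of \cite{MWY} is used.

Section \ref{sec:main} states the results and compares the two proofs. Appendices \ref{app:A}--\ref{app:D} complete the proof of the theorem. Appendix \ref{app:E}, which that proof does not use, treats the necessity of the non-degeneracy condition.

\section{Main Results}\label{sec:main}

\subsection{Basic settings and assumptions}

For $i\in[q]=\{1,\ldots,q\}$, let $\vv x_{i,1},\ldots,\vv x_{i,n_i}$ be independent copies of a vector $\vv x_i\in\mathbb R^p$ with covariance matrix $\Sig_i$. The $q$ samples are independent. Let $d$ be the dimension of the span of $\Sig_1,\ldots,\Sig_q$. Fix $d_0\ge1$ and put $k=d_0+1$. We assume $d\ge d_0$ throughout, and the null hypothesis is $H_0:d=d_0$.

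Limits are taken as $p\to\infty$. The letters $c,C$ denote positive constants, independent of $p$ and of the group indices, whose values may change. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_r$ for the $L^r$ norm of a random variable.

\begin{assm}\label{a1}
$\vv x_i=\Sig_i^{1/2}\vv z_i$, and the coordinates of $\vv z_i$ are i.i.d.\ with mean $0$, variance $1$, fourth moment $\nu_4$ and eighth moment at most $C$.
\end{assm}
\begin{assm}\label{a2}
$\|\Sig_i\|\le C$ and $(pq)^{-1}\sum_i\tr\Sig_i\ge c$.
\end{assm}
\begin{assm}\label{a3}
The ratios $c_{i,p}=p/n_i$ lie in $[c,C]$.
\end{assm}
\begin{assm}\label{a4}
$q\to\infty$ and $q=o(p^2)$.
\end{assm}

These are the assumptions of \cite{MWY}, and they are in force from now on. We have written out the uniformity in $i$ and $p$ with which Assumptions \ref{a1} and \ref{a3} are used there. Convergence of $c_{i,p}$ is not needed.

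\subsection{The population Gram matrix}

On the space $\mathcal H$ of symmetric $p\times p$ matrices, put $\ip{\vv A}{\vv B}=\tr(\vv A\vv B)/p$ and $\hn{\vv A}^2=\ip{\vv A}{\vv A}$. The Gram matrix $\vv G$ has entries $G_{ij}=\ip{\Sig_i}{\Sig_j}$. It is non-negative definite of rank $d$, and its entries are bounded. With $\bar{\Sig}=q^{-1}\sum_i\Sig_i$, Assumption \ref{a2} gives
\begin{equation}\label{eq:low}
\frac1q\sum_iG_{ii}\ \ge\ \frac1{q^2}\sum_{i,j}G_{ij}=\hn{\bar{\Sig}}^2\ \ge\ \ip{\bar{\Sig}}{\vv I_p}^2\ \ge\ c .
\end{equation}

For a $q\times q$ matrix $\vv X$, let $\vv X_{I,J}$ be the submatrix with rows $I$ and columns $J$, and let $\vv X_I=\vv X_{I,I}$. Define
\[
e_m(\vv X)=\sum_{|I|=m}\det\vv X_I,\qquad M_p^{(m)}=\binom qm^{-1}e_m(\vv G),\qquad M_p^{(0)}=1 .
\]
Since $e_m$ is the $m$th elementary symmetric function of the eigenvalues, $M_p^{(m)}$ is positive for $m\le d$ and zero for $m>d$.

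The variance in \cite{MWY} involves the matrices
\[
\vv R_i=\binom{q-1}{d_0}^{-1}\sum_{|I|=k,\ I\ni i}\ \sum_{j\in I}(\adj\vv G_I)_{ij}\,\Sig_j ,
\]
where the adjugate $\adj\vv G_I$ is indexed by $I\times I$. The inner sum is the matrix-valued determinant of \cite[(2.16)]{MWY}, expanded along its first row. Extend each adjugate by zeros to a $q\times q$ matrix, and set
\[
\vv P=\frac1{e_{d_0}(\vv G)}\sum_{|I|=k}\adj\vv G_I,\qquad \vv\Gamma_i=\sum_jP_{ij}\Sig_j,\qquad \kappa=\frac q{q-d_0}.
\]
These definitions and the formula for the derivative of a determinant give
\begin{equation}\label{eq:grad}
\vv R_i=\kappa M_p^{(d_0)}\vv\Gamma_i,\qquad
\frac{\mathrm d}{\mathrm dt}e_k(\vv G+t\vv X)\Big|_{t=0}=e_{d_0}(\vv G)\tr(\vv P\vv X).
\end{equation}

\begin{lem}\label{lem:P}
We have $\sum_{i,j}(P_{ij}-\delta_{ij})^2\le d_0$ and $\hn{\vv\Gamma_i}^2\le G_{ii}$. Under $H_0$, every $\vv\Gamma_i$ is zero.
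\end{lem}

\begin{proof}
The functions $e_m$ are invariant under orthogonal conjugation. By \eqref{eq:grad}, conjugating $\vv G$ therefore conjugates $\vv P$ in the same way. In a basis where $\vv G=\diag(g_1,\ldots,g_q)$, the matrix $\vv P$ is diagonal with entries $1-\pi_s$, where
\[
\pi_s=\frac1{e_{d_0}(\vv G)}\sum_{|J|=d_0,\ J\ni s}\ \prod_{j\in J}g_j,\qquad 0\le\pi_s\le1,\qquad \sum_s\pi_s=d_0 .
\]
Hence $\tr\{(\vv P-\vv I_q)^2\}=\sum_s\pi_s^2\le d_0$, and $\vv G-\vv P\vv G\vv P$ is non-negative definite. In the original basis this gives $\hn{\vv\Gamma_i}^2=(\vv P\vv G\vv P)_{ii}\le G_{ii}$. If $d=d_0$, then $\pi_s=1$ whenever $g_s>0$, so $\vv P\vv G\vv P=\vv O$.
\end{proof}

The numbers $\pi_s$ are familiar as inclusion probabilities of fixed-size determinantal processes; see \cite{BAT}.

\subsection{The sample Gram matrix}

Let $\vv S_i=n_i^{-1}\sum_a\vv x_{i,a}\vv x_{i,a}^\T$. The estimator $\hat{\vv G}$ of \cite[(2.5)--(2.6)]{MWY} has entries $\hat G_{ij}=\ip{\vv S_i}{\vv S_j}$ for $i\ne j$, and
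\begin{equation}\label{eq:diag}
\hat G_{ii}=\frac{n_i^2\tr(\vv S_i^2)-n_i(\tr\vv S_i)^2}{p(n_i-1)(n_i-2)}-\frac{\hat\eta_i}{n_i-2}.
\end{equation}
Here $\hat\eta_i$ is the average of $\{\|\vv x_{i,a}-\vv x_{i,b}\|^2-\|\vv x_{i,a'}-\vv x_{i,b'}\|^2\}^2/(4p)$ over distinct $a,b,a',b'$, the norms being Euclidean.

Put $\vv D=\hat{\vv G}-\vv G$, $\vv\Delta_i=\vv S_i-\Sig_i$ and $\vv Y_{i,a}=\vv x_{i,a}\vv x_{i,a}^\T-\Sig_i$. Let $W_{ij}$ be the average of $\ip{\vv Y_{i,a}}{\vv Y_{j,b}}$ over all $a,b$ with $(i,a)\ne(j,b)$. For $\vv A\in\mathcal H$, define
\begin{equation}\label{eq:mu}
\mu_i(\vv A)=\frac2p\tr(\vv B^2)+\frac{\nu_4-3}p\sum_sB_{ss}^2,\qquad\text{where }\vv B=\Sig_i^{1/2}\vv A\Sig_i^{1/2}.
\end{equation}

\begin{lem}\label{lem:D}
The errors have the form
\begin{equation}\label{eq:D}
D_{ij}=\ip{\vv\Delta_i}{\Sig_j}+\ip{\vv\Delta_j}{\Sig_i}+W_{ij}+\delta_{ij}\rho_i ,
\end{equation}
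where all terms have mean zero and $\rho_i$ depends only on the $i$th sample. For non-random $\vv A\in\mathcal H$:
\begin{itemize}
\item[(a)] $\|\ip{\vv\Delta_i}{\vv A}\|_4\le C\hn{\vv A}/p$, \ $\|W_{ij}\|_4\le C/p$, \ and $\|\rho_i\|_2\le Cp^{-3/2}$;
\item[(b)] the $W_{ij}$, $i\le j$, are uncorrelated with one another and with every $\ip{\vv\Delta_l}{\vv A}$;
\item[(c)] $p^2\Var\ip{\vv\Delta_i}{\vv A}=c_{i,p}\mu_i(\vv A)$ and $p^2\Var W_{ij}=2(1+\delta_{ij})c_{i,p}c_{j,p}G_{ij}^2+O(1/p)$.
\end{itemize}
\end{lem}

Appendix \ref{app:B} contains the proof.

\subsection{The test statistic and its asymptotic properties}

For $1\le m\le k$, write
\[
\hat M_p^{(m)}=\binom qm^{-1}e_m(\hat{\vv G})=M_p^{(m)}+Q_1^{(m)}+\cdots+Q_m^{(m)},
\]
where $Q_l^{(m)}$ is the part that is homogeneous of degree $l$ in $\vv D$.

\begin{lem}\label{lem:Q}
For $1\le l\le m\le k$, we have $\E|Q_l^{(m)}|\le Cp^{-l}M_p^{(m-l)}$.
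\end{lem}

This is proved in Appendix \ref{app:C}. As in \cite{MWY}, set
\[
\beta_p=\frac1q\sum_ic_{i,p}^2G_{ii}^2,\qquad r_p=\frac1q\sum_ic_{i,p}\mu_i(\vv R_i),\qquad
\sigma_p^2=4k^2\bigl\{(M_p^{(d_0)})^2\beta_p+r_p\bigr\}.
\]
We also put $\lambda_p=M_p^{(d_0)}/M_p^{(d_0-1)}$.

\begin{thm}\label{thm}
Let $d\ge d_0$ and let Assumptions \ref{a1}--\ref{a4} hold. Then $c\le\sigma_p/M_p^{(d_0)}\le C$, and
\[
T_p:=\frac{q^{1/2}p\,\bigl(\hat M_p^{(d_0+1)}-M_p^{(d_0+1)}\bigr)}{\sigma_p}=Z_p+\varepsilon_p,
\]
where $Z_p\overset{d}{\to}\mathcal N(0,1)$ and $\E|\varepsilon_p|\le Cq^{1/2}\sum_{l=1}^{d_0}(p\lambda_p)^{-l}$. Consequently, $T_p\overset{d}{\to}\mathcal N(0,1)$ if $\liminf\sigma_p>0$, and more generally if
\begin{equation}\label{eq:N}
p\lambda_p/q^{1/2}\to\infty .
\end{equation}
For $d_0=1$ these conditions always hold. Under $H_0$, the quantities $M_p^{(d_0+1)}$, $\vv R_i$ and $r_p$ all vanish, so that $\sigma_p^2=4k^2(M_p^{(d_0)})^2\beta_p$.
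\end{thm}

The theorem is proved in Appendix \ref{app:D}.

\begin{rem}
The studentized test needs no further work. Let $\hat\beta_p=q^{-1}\sum_ic_{i,p}^2\hat G_{ii}^2$. Lemma \ref{lem:D} gives $\E|\hat\beta_p-\beta_p|\le C/p$, and $\beta_p\ge c$ by \eqref{eq:low}. Lemma \ref{lem:Q} and \eqref{eq:newton} below give $\E|\hat M_p^{(d_0)}/M_p^{(d_0)}-1|\le C\sum_{l=1}^{d_0}(p\lambda_p)^{-l}$. Under $H_0$ and \eqref{eq:N}, we may thus replace $\sigma_p$ by $2k|\hat M_p^{(d_0)}|\hat\beta_p^{1/2}$, as in \cite[Theorem 2.5]{MWY}.
\end{rem}

\subsection{The analysis of degenerate sequences}

Under $H_0$, the ratio $\lambda_p$ has the order of the smallest nonzero eigenvalue of $\vv G/q$. When it is too small, the bias of the statistic is no longer negligible.

\begin{prop}\label{prop}
Let $d_0\ge2$, and suppose that $pM_p^{(d_0-1)}/M_p^{(d_0-2)}\to\infty$, which is automatic for $d_0=2$. Then $T_p\overset{d}{\to}\mathcal N(0,1)$ if and only if \eqref{eq:N} holds.
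\end{prop}

See Appendix \ref{app:E} for the proof.

\begin{example}[$d_0=2$]\label{ex}
Take Gaussian samples with $n_i=q=p$. Let $\Sig_1=\diag(2,1,\ldots,1)$ and $\Sig_i=\vv I_p$ for $i\ge2$. Assumptions \ref{a1}--\ref{a4} hold and $d=2$. However, $M_p^{(1)}\to1$ and $M_p^{(2)}=2(p-1)/p^3$, so \eqref{eq:N} fails and $T_p$ does not converge to $\mathcal N(0,1)$. Thus \cite[Theorem 2.4]{MWY} cannot hold without a non-degeneracy condition.
\end{example}

\subsection{Comparison with the proof of Mei, Wang and Yao}

The proof in \cite[Appendices A--C]{MWY} begins with covariance formulas for $\tr(\vv S_i^2)$ and for products of traces. It estimates means, conditional means and variances of cyclic products of the $\hat G_{ij}$, and compares the statistic with its H\'ajek projection. A double cofactor expansion then produces six families of covariances, which are recombined into $\mu_i(\vv R_i)$. The last step needs fourth moments of the projected determinants, a calculation omitted there. Errors of absolute size $o(1)$ are discarded before dividing by $\sigma_p$, which is where $\liminf\sigma_p>0$ is tacitly used.

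Here Lemma \ref{lem:Q} replaces both the cyclic products and the projection argument. The matrices $\vv R_i$ come directly from the gradient, so nothing has to be recombined. Fourth moments are needed only for averages of $\ip{\vv Y_{i,a}}{\vv A}$ and $\ip{\vv Y_{i,a}}{\vv Y_{j,b}}$, and one martingale inequality supplies them.

\appendix

\section{Auxiliary Lemmas}\label{app:A}

Burkholder's inequality \cite{Bur} states that martingale differences $f_a$ satisfy $\|\sum_af_a\|_4^2\le C\|\sum_af_a^2\|_2$. By the triangle inequality,
\begin{equation}\label{eq:B}
\Bigl\|\sum_af_a\Bigr\|_4^2\le C\sum_a\|f_a\|_4^2 .
\end{equation}
The following facts are standard; see \cite{Whi} for (b) and \cite{Fin} for (c). We include the proofs.

\begin{lem}\label{lem:aux}
Let $X_1,\ldots,X_N$ be independent random elements.
\begin{itemize}
\item[(a)] If each $h_{ab}=h_{ab}(X_a,X_b)$ has mean zero given either argument, then $\|\sum_{a<b}h_{ab}\|_4^2\le C\sum_{a<b}\|h_{ab}\|_4^2$.
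\item[(b)] For $\vv z$ as in Assumption \ref{a1} and symmetric $\vv B$, the variable $\vv z^\T\vv B\vv z-\tr\vv B$ has variance $2\tr(\vv B^2)+(\nu_4-3)\sum_sB_{ss}^2$, and its squared $L^4$ norm is at most $C\tr(\vv B^2)$.
\item[(c)] If $f_1,\ldots,f_l$ are functions of the $X_a$, and each $X_a$ enters at most two of them, then $\E\prod_s|f_s|\le\prod_s\|f_s\|_2$.
\end{itemize}
\end{lem}

\begin{proof}
(a) Apply \eqref{eq:B} to the sum over $b$, and then, for each $b$, to the sum over $a<b$.

(b) The variable equals $\sum_sB_{ss}(z_s^2-1)+2\sum_{s<t}B_{st}z_sz_t$. The summands are uncorrelated, which gives the variance. The bound follows from \eqref{eq:B} and (a).

(c) Let $\E_1$ integrate out $X_1$. By Cauchy--Schwarz, $\E_1\prod_s|f_s|\le\prod_s(\E_1f_s^2)^{1/2}$. The new factors have the same $L^2$ norms and satisfy the hypothesis with one variable fewer, so induction applies.
\end{proof}

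\section{Proof of Lemma \ref{lem:D}}\label{app:B}

Let $U_{ij}$ be the average of $(\vv x_{i,a}^\T\vv x_{j,b})^2/p=\ip{\Sig_i+\vv Y_{i,a}}{\Sig_j+\vv Y_{j,b}}$ over $(i,a)\ne(j,b)$. For $i\neq j$ it equals $\hat G_{ij}$. Expanding the inner product gives \eqref{eq:D} with $\rho_i=\hat G_{ii}-U_{ii}$.

\medskip\noindent\emph{The linear terms.}
Let $\vv Y=\vv x\vv x^\T-\Sig_i$ come from an observation in sample $i$. With $\vv B$ as in \eqref{eq:mu}, we have $p\ip{\vv Y}{\vv A}=\vv z^\T\vv B\vv z-\tr\vv B$ and $\tr(\vv B^2)\le Cp\hn{\vv A}^2$. Lemma \ref{lem:aux}(b) gives
\begin{equation}\label{eq:Y}
\E\ip{\vv Y}{\vv A}^2=\mu_i(\vv A)/p,\qquad \|\ip{\vv Y}{\vv A}\|_4\le C\hn{\vv A}/\sqrt p .
\end{equation}
Averaging over the sample and using \eqref{eq:B} proves the moment claims for $\ip{\vv\Delta_i}{\vv A}$.

\medskip\noindent\emph{The terms $W_{ij}$.}
Let $\vv Y'=\vv y\vv y^\T-\Sig_j$ come from a different observation $\vv y$, in sample $j$. By \eqref{eq:Y} with $\vv A=\vv I_p$, the variable $\hn{\vv Y'}\le\vv y^\T\vv y/\sqrt p+C$ has $L^4$ norm $O(\sqrt p)$. Conditioning on $\vv Y'$ in \eqref{eq:Y} now gives
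\[
\|\ip{\vv Y}{\vv Y'}\|_4\le C,\qquad \E\ip{\vv Y}{\vv Y'}^2=\E\mu_i(\vv Y')/p=2G_{ij}^2+O(1/p).
\]
To check the last equality, put $\vv v=\Sig_i^{1/2}\vv y$ and $\vv\Omega=\E\,\vv v\vv v^\T$. The matrix in \eqref{eq:mu} is then $\vv B=\vv v\vv v^\T-\vv\Omega$, and
\[
\E\tr(\vv B^2)=(pG_{ij})^2+\Var(\vv v^\T\vv v)-\tr(\vv\Omega^2),\qquad \E B_{ss}^2=\Var(v_s^2).
\]
Here $\tr(\vv\Omega^2)=O(p)$. The two variances are $O(p)$ and $O(1)$ by Lemma \ref{lem:aux}(b), because the quadratic forms have bounded norm and rank at most $p$ and $1$, respectively.

The variable $\ip{\vv Y}{\vv Y'}$ has mean zero given either argument. It is therefore uncorrelated with any function of the data that omits one of these two observations. This proves (b). Finally, $W_{ij}$ averages $n_in_j$ such variables if $i\ne j$, and $\binom{n_i}2$ of them if $i=j$. Its variance follows, and Lemma \ref{lem:aux}(a) gives $\|W_{ij}\|_4\le C/p$.

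\medskip\noindent\emph{The terms $\rho_i$.}
Drop the index $i$. Put $u_a=\vv x_a^\T\vv x_a-\tr\Sig$ and $w_{ab}=\vv x_a^\T\vv x_b$, and let $V$ be the average of $(u_a-u_b)^2/(2p)$ over $a\ne b$. Expanding the traces in \eqref{eq:diag} gives $(n-2)\hat G=nU+V-\hat\eta$. Hence $(n-2)\rho=2U+V-\hat\eta$ is the average, over quadruples of distinct observations, of
\[
h=\frac1p\Bigl\{2w_{12}^2+\tfrac12(u_1-u_2)^2-\tfrac14(u_1+u_2-u_3-u_4-2w_{12}+2w_{34})^2\Bigr\}.
\]
The six variables $u_1,\ldots,u_4,w_{12},w_{34}$ are centered and uncorrelated, so $\E h=0$. Since $u_a=p\ip{\vv Y_a}{\vv I_p}$ and $w_{12}^2=p\ip{\Sig+\vv Y_1}{\Sig+\vv Y_2}$, the bounds above show that their $L^4$ norms are $O(\sqrt p)$. Thus $\|h\|_2\le C$. Disjoint quadruples give independent terms, and at most a fraction $16/n$ of the pairs of quadruples overlap. Therefore $\E\rho=0$ and $(n-2)^2\E\rho^2\le C/n$. \qed

\section{Proof of Lemma \ref{lem:Q}}\label{app:C}

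Let $|I|=m$. By multilinearity, the part of $\det(\vv G_I+\vv D_I)$ of degree $l$ in $\vv D$ is a sum of at most $C$ terms
\begin{equation}\label{eq:term}
\pm\det(\vv G_{J,J'})\,D_{i_1j_1}\cdots D_{i_lj_l}.
\end{equation}
Here $J,J'\subset I$ have size $m-l$, the rows $i_s$ are distinct, and so are the columns $j_s$. Sample $i$ affects only row $i$ and column $i$ of $\vv D$, so it enters at most two factors. Lemma \ref{lem:aux}(c) and the bound $\|D_{ij}\|_2\le C/p$ give $\E|D_{i_1j_1}\cdots D_{i_lj_l}|\le Cp^{-l}$.

Write $\vv G=\vv H^\T\vv H$ with $\vv H$ square. The Cauchy--Binet formula gives
\[
|\det\vv G_{J,J'}|=\Bigl|\sum_{|L|=m-l}\det\vv H_{L,J}\det\vv H_{L,J'}\Bigr|\le\tfrac12(\det\vv G_J+\det\vv G_{J'}).
\]
So the part of degree $l$ has $L^1$ norm at most $Cp^{-l}\sum_{J\subset I,\,|J|=m-l}\det\vv G_J$. The average of the last sum over $I$ is $\binom mlM_p^{(m-l)}$. \qed

\section{Proof of Theorem \ref{thm}}\label{app:D}

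Write $M=M_p^{(d_0)}$, $Q_l=Q_l^{(k)}$ and $s_p=\sigma_p/(kM)$. By \eqref{eq:grad},
\[
s_p^2=\frac4q\sum_i\bigl\{c_{i,p}^2G_{ii}^2+\kappa^2c_{i,p}\mu_i(\vv\Gamma_i)\bigr\}.
\]
Lemma \ref{lem:P} and \eqref{eq:Y} give $0\le\mu_i(\vv\Gamma_i)\le C$, while \eqref{eq:low} gives $q^{-1}\sum_iG_{ii}^2\ge c$. Hence $c\le s_p\le C$.

\medskip\noindent\emph{The linear part.}
Define $Z_p=q^{1/2}pQ_1/\sigma_p$. By \eqref{eq:grad}, $Q_1=k\kappa M\tr(\vv P\vv D)/q$. Inserting \eqref{eq:D}, we obtain
\[
Z_p=\frac{\kappa}{s_p\sqrt q}\Bigl\{\sum_i\xi_i+p\sum_{i,j}(P_{ij}-\delta_{ij})W_{ij}+p\sum_iP_{ii}\rho_i\Bigr\},
\qquad \xi_i=pW_{ii}+2p\ip{\vv\Delta_i}{\vv\Gamma_i}.
\]
By Lemmas \ref{lem:P} and \ref{lem:D}, the second and third terms in braces have second moments $O(1)$ and $O(q/p)$. Both are $o(q)$, so these terms are negligible. The $\xi_i$ are independent and centered, and the same lemmas give
\[
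\E\xi_i^4\le C,\qquad \Var\xi_i=4c_{i,p}^2G_{ii}^2+4c_{i,p}\mu_i(\vv\Gamma_i)+O(1/p).
\]
Since $\kappa\to1$, we have $q^{-1}\sum_i\Var\xi_i=s_p^2+o(1)$. Also $\sum_i\E\xi_i^4/(\sum_i\Var\xi_i)^2=O(1/q)$. Lyapunov's theorem yields $Z_p\overset{d}{\to}\mathcal N(0,1)$.

\medskip\noindent\emph{The remainder.}
Newton's inequalities \cite[Theorem 51]{HLP} state that elementary symmetric means satisfy $M_p^{(m-1)}M_p^{(m+1)}\le(M_p^{(m)})^2$. So $M_p^{(m)}/M_p^{(m-1)}\ge\lambda_p$ for $1\le m\le d_0$, and
\begin{equation}\label{eq:newton}
M_p^{(d_0-l)}\le M\lambda_p^{-l},\qquad 0\le l\le d_0 .
\end{equation}
Lemma \ref{lem:Q} now bounds $\varepsilon_p=T_p-Z_p$:
\[
\E|\varepsilon_p|\le\frac{Cq^{1/2}p}{M}\sum_{l=1}^{d_0}\E|Q_{l+1}|\le Cq^{1/2}\sum_{l=1}^{d_0}(p\lambda_p)^{-l}.
\]
This tends to zero under \eqref{eq:N}.

If $\liminf\sigma_p>0$, then eventually $M\ge c$. As $M_p^{(d_0-1)}\le C$, we get $\lambda_p\ge c$, and \eqref{eq:N} follows from Assumption \ref{a4}. For $d_0=1$, the bound $M\ge c$ is \eqref{eq:low}. Under $H_0$, the matrix $\vv G$ has rank $d_0$, so $M_p^{(k)}=0$. In that case $\vv R_i=\vv O$ by \eqref{eq:grad} and Lemma \ref{lem:P}, and so $r_p=0$. \qed

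\section{Proof of Proposition \ref{prop}}\label{app:E}

Only necessity remains. Keep the notation of Appendix \ref{app:D}, and put
\[
F_l=p^2Q_l/M_p^{(d_0-1)},\qquad \theta_p=ks_p\,p\lambda_p/q^{1/2}.
\]
Then $\sum_lF_l=\theta_pT_p$ and $F_1=\theta_pZ_p$. Suppose that $T_p\overset{d}{\to}\mathcal N(0,1)$ but \eqref{eq:N} fails. Pass to a subsequence along which $\theta_p\to\theta<\infty$.

We first show that $\E F_2\to0$. For $l\ge3$, Lemma \ref{lem:Q} and Newton's inequalities give
\[
\E|F_l|\le C\bigl(pM_p^{(d_0-1)}/M_p^{(d_0-2)}\bigr)^{2-l}\to0 .
\]
Thus $F_1+F_2\overset{d}{\to}\mathcal N(0,\theta^2)$. By Appendix \ref{app:D}, $F_1$ is centered and bounded in $L^2$. When $l=2$, the two random factors in \eqref{eq:term} are either both off-diagonal or independent. In both cases their product has $L^2$ norm $O(p^{-2})$ by Lemma \ref{lem:D}(a). The argument of Appendix \ref{app:C} then gives $\|F_2\|_2\le C$. By uniform integrability, $\E F_2=\E(F_1+F_2)\to0$.

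We now show that $\E F_2\le-c$. Split $\vv D=\sum_i\vv D^{(i)}+\sum_{i<j}\vv D^{(ij)}$ into symmetric matrices as follows. The matrix $\vv D^{(ij)}$ has $W_{ij}$ in positions $(i,j)$ and $(j,i)$, and zeros elsewhere. The matrix $\vv D^{(i)}$ is supported on row and column $i$, with diagonal entry $D_{ii}$ and other entries $\ip{\vv\Delta_i}{\Sig_j}$. It is a centered function of sample $i$. By Appendix \ref{app:B}, entries of different summands are uncorrelated. Since $Q_2$ is a quadratic form in $\vv D$, its mean is the sum of its means at the separate summands.

Each summand is supported on a single row and column, say the $i$th. For $I\ni i$, use the identity
\[
\det\begin{pmatrix}a&\vv b^\T\\ \vv b&\vv A\end{pmatrix}=a\det\vv A-\vv b^\T(\adj\vv A)\vv b .
\]
It shows that the quadratic part of the perturbed minor is $-\vv v^\T(\adj\vv G_{I\setminus\{i\}})\vv v\le0$, where $\vv v$ lists the off-diagonal perturbations in row $i$. For $\vv D^{(ij)}$ with $i,j\in I$, this equals $-W_{ij}^2\det\vv G_{I\setminus\{i,j\}}$. Keeping only these terms,
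\[
\E Q_2\le-\binom qk^{-1}\sum_{|J|=d_0-1}\det\vv G_J\sum_{i<j;\ i,j\notin J}\E W_{ij}^2 .
\]
By \eqref{eq:low}, $\sum_{i,j}G_{ij}^2\ge cq^2$, and only $O(q)$ pairs are diagonal or meet $J$. By Lemma \ref{lem:D}(c), the inner sum is therefore at least $cq^2/p^2$ for large $p$. Since $\binom q{d_0-1}/\binom qk\ge c/q^2$, we get $\E Q_2\le-cM_p^{(d_0-1)}/p^2$. Hence $\E F_2\le-c$, a contradiction. \qed

\end{document}
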